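\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\tf}{\mathbb H}
\newcommand{\Asc}{A_{\mathrm{sc}}}
\newcommand{\Xsc}{X_{\mathrm{sc}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}

\title[Wind turbine tower models with rough coefficients]{Optimal energy decay and sharp regularity thresholds for wind turbine tower models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the SCOLE model of a wind turbine tower whose density $\rho$ and rigidity $EI$ are measurable, bounded and bounded away from zero. Suppose that $\rho/EI$ has bounded variation and that $\rho EI$ has half a derivative, for instance that it is $\frac12$-H\"older continuous. We prove that the energy of classical solutions is $o(t^{-2})$ under combined force and torque feedback and $o(t^{-1})$ under torque feedback. Force feedback alone, or a tuned mass damper, gives $o(t^{-2})$ unless the moment of inertia of the nacelle lies in an at most countable resonant set. These rates are optimal. The regularity exponents $1$ and $\frac12$ are also sharp: polynomial stability can fail if either is replaced by a smaller H\"older exponent. Without any regularity, and apart from the same resonances, the energy of classical solutions is $O((\log t)^{-4})$.
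\end{abstract}

\maketitle

\section{Introduction}

The tower of a monopile wind turbine is assembled from steel sections of different thickness, and its wall corrodes unevenly in service. Its mass and stiffness are therefore not smooth functions of the height. Irregularities reflect bending waves, and they may keep vibrations away from the nacelle, where the damping devices are located. In this paper we determine how fast such devices remove energy from the tower, and how much irregularity this rate tolerates.

Following Zhao and Weiss \cite{ZW} and Fkirine and Paunonen \cite{FP}, we describe the tower by the SCOLE model \cite{LM}
\begin{subequations}\label{scole}
\begin{align}
&\rho(x)w_{tt}(x,t)=-(EI(x)w_{xx}(x,t))_{xx},\qquad 0<x<1,\ t\ge0,\\
&w(0,t)=w_x(0,t)=0,\\
&mw_{tt}(1,t)-(EIw_{xx})_x(1,t)=u_1(t),\\
&Jw_{xtt}(1,t)+(EIw_{xx})(1,t)=u_2(t).
\end{align}
\end{subequations}
Here $w$ is the deflection, $\rho$ the mass density and $EI$ the flexural rigidity. The nacelle has mass $m>0$ and moment of inertia $J>0$, and it is driven by a force $u_1$ and a torque $u_2$. Our standing assumption is that $\rho$ and $EI$ are measurable and that, for some $\Lambda\ge1$,
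\begin{equation}\label{ell}
\Lambda^{-1}\le\rho(x)\le\Lambda,\qquad \Lambda^{-1}\le EI(x)\le\Lambda .
\end{equation}
The basic control law is
\begin{equation}\label{fb}
u_1(t)=-aw_t(1,t),\qquad u_2(t)=-bw_{xt}(1,t),\qquad a,b\ge0 .
\end{equation}

Feedback of this kind is known to give strong but not exponential stability \cite{LM,Rao,ZW}. Fkirine and Paunonen \cite[Thms.~3.1, 3.3--3.5]{FP} proved that the energy of classical solutions satisfies $E(t)=o(t^{-1})$. They assume $\rho,EI\in C^4[0,1]$ throughout. For $a,b>0$ they also require a multiplier satisfying two differential inequalities. For force feedback ($b=0$) and for a tuned mass damper (TMD) they require constant coefficients and a non-resonance condition on $J$.

Our first main result, Theorem~\ref{main}, improves both the rate and the hypotheses. Put
\begin{equation}\label{ab}
\alpha=\tfrac14\log(\rho/EI),\qquad \beta=\tfrac14\log(\rho\,EI),
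\end{equation}
and assume that, as $h\to0+$,
\begin{equation}\label{reg}
\|\Delta_h^2\alpha\|_{L^1}+\|\Delta_h\alpha\|_{L^2}^2+\|\Delta_h\beta\|_{L^2}^2=O(h),
\end{equation}
where $\Delta_h$ and $\Delta_h^2$ are first and second differences. This holds for all coefficients of bounded variation. It also holds if $\rho/EI$ has bounded variation and $\rho EI$ is merely $\frac12$-H\"older continuous. Under \eqref{reg}, classical solutions satisfy
\[
E(t)=\begin{cases}
o(t^{-2})&\text{for combined feedback, force feedback and the TMD},\\
o(t^{-1})&\text{for torque feedback}.
\end{cases}
\]
For force feedback and the TMD one has to exclude an at most countable set of values of $J$, for which an undamped mode exists. We also show that no tower satisfying \eqref{ell} has a better rate. If \eqref{reg} is dropped, we still obtain $E(t)=O((\log t)^{-4})$.

Our second main result, Theorem~\ref{sharp}, identifies the regularity thresholds. Consider all non-resonant towers for which $\alpha$ and $\beta$ have given concave moduli of continuity $\omega_1$ and $\omega_2$. The above rates hold throughout this class if and only if
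\[
\omega_1(h)+\omega_2(h)^2=O(h).
\]
Polynomial stability holds throughout the class if and only if the same quantity is $O(h\log(1/h))$. For H\"older classes below the threshold we find the optimal logarithmic exponent. Finally, Theorem~\ref{hyd} carries both results over to the side-side model with a hydrostatic transmission, provided that two of its three loss coefficients are positive.

The unequal roles of $\alpha$ and $\beta$ have a simple origin. The local wave number depends only on $\alpha$. A variation of $\beta$ does not reflect a travelling wave to first order. It only excites evanescent waves, which act back on the travelling wave at second order. Lemma~\ref{key} makes this precise for measurable coefficients.

Several papers have followed \cite{FP}. The rate $t^{-1}$ was obtained for a uniform beam with an offset tip body in \cite{GMO}. Zhou \cite{Zhou} corrected the non-resonance condition for the uniform beam and analysed the resolvent factorisation behind \cite{FP}, leaving the optimality of the rate open. Paunonen and Seifert \cite{PS} proved polynomial decay under non-linear damping for $C^4$ coefficients. For such coefficients the spectral asymptotics of \cite{Guo,GI} are available, and together with criteria such as those of \cite{CPSST,PS} they offer another route to decay rates. We therefore make no claim of priority for the exponents in the smooth case. The main novelty here is that they persist down to half a derivative, and that this threshold is exact.

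Our results are also related to the theory of the one-dimensional wave equation with a rough density. There observability holds under an integral Zygmund condition \cite{FZ} and can fail in every H\"older class of exponent less than one \cite{CZ}. Plates with rough coefficients satisfying a multiplier condition are treated in \cite{EIMO}. From this circle of ideas we borrow mollification at the scale of the wavelength \cite{CDS}, Tarama's correction of the energy \cite{Tar}, and the construction of counterexamples from periodic blocks on shrinking intervals \cite{CZ}. The positivity property of the fourth-order equation that we use goes back to Leighton and Nehari \cite{LN}.

Section~\ref{S2} collects the abstract tools. Section~\ref{S3} proves the decay estimates in the fore-aft plane, and Section~\ref{S4} shows that their hypotheses are sharp. Section~\ref{S5} deals with the side-side plane.

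\textbf{Notation.} We write $D(A)$ and $\sigma(A)$ for the domain and spectrum of an operator, $R(\lambda,A)=(\lambda-A)^{-1}$, and $\re T=\frac12(T+T^*)$. The relation $p\lesssim q$ means $p\le Cq$ with $C$ independent of the frequency, the time and the vectors involved, and $p\asymp q$ means $p\lesssim q\lesssim p$. We set $\Delta_hf(x)=f(x+h)-f(x)$ and $\Delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$. For $f$ defined on $(0,1)$, their norms are taken over $(0,1-h)$ and $(h,1-h)$, respectively.

\section{Background results on abstract coupled systems}\label{S2}

Let $A_1$ be a skew-adjoint operator with compact resolvent on a Hilbert space $X_1$. Let $U$ and $X_2$ be finite-dimensional Hilbert spaces, where $X_2=\{0\}$ is allowed, and let $B_1:U\to X_1$ be linear. The device in the nacelle is a linear system $\dot\zeta=A_2\zeta+B_2v$, $u=C_2\zeta+D_2v$ with state in $X_2$ and with input and output in $U$. Its transfer function is $\tf(\lambda)=C_2R(\lambda,A_2)B_2+D_2$.

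\begin{defn}
We call $(A_2,B_2,C_2,D_2)$ a \emph{damper} if
\begin{enumerate}
\item[(i)] $\re\langle A_2\zeta+B_2v,\zeta\rangle\le\re\langle C_2\zeta+D_2v,v\rangle$ for all $\zeta\in X_2$ and $v\in U$;
\item[(ii)] $\sigma(A_2)\cap i\R=\emptyset$;
\item[(iii)] $\re D_2$ and $\re\tf(is)$, $s\in\R\setminus\{0\}$, are positive definite.
\end{enumerate}
\end{defn}

Connecting a damper to $\dot z_1=A_1z_1+B_1u$ through $v=-B_1^*z_1$ gives the equation $\dot z=Az$ on $X_1\times X_2$, where
\begin{equation}\label{A}
A=\begin{pmatrix}A_1-B_1D_2B_1^*&B_1C_2\\-B_2B_1^*&A_2\end{pmatrix},\qquad D(A)=D(A_1)\times X_2 .
\end{equation}
This operator is dissipative by (i), and it is a bounded perturbation of $\diag(A_1,0)$. Hence it has compact resolvent and generates a contraction semigroup $\T$. The \emph{energy} of a solution is $E(t)=\frac12\|\T(t)z(0)\|^2$, and the solution is \emph{classical} if $z(0)\in D(A)$. The next lemma adapts arguments of \cite{CPSST} and \cite[Thm.~2.4]{FP}.

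\begin{lemma}\label{abs}
The following hold, with constants depending only on $B_1$ and the damper.
\begin{enumerate}
\item[(a)] For real $s\ne0$ we have $is\in\sigma(A)$ if and only if $\ker(is-A_1)\cap\ker B_1^*\neq\{0\}$. If $A_1$ is invertible and $B_1^*A_1^{-1}B_1=0$, then $0\notin\sigma(A)$.
\item[(b)] If $|s|\ge1$, $K\ge1$ and $\|z_1\|\le K(\|(is-A_1)z_1\|+|B_1^*z_1|)$ for all $z_1\in D(A_1)$, then $\|R(is,A)\|\lesssim K^2$.
\item[(c)] If $|s|\ge1$, $is\notin\sigma(A)$ and $A_1e=ise$ with $\|e\|=1$, then $\|R(is,A)\|\gtrsim|B_1^*e|^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equation $(is-A)(z_1,z_2)=(F_1,F_2)=F$ is equivalent to $z_2=R(is,A_2)(F_2-B_2B_1^*z_1)$ together with
\begin{equation}\label{red}
(is-A_1)z_1+B_1\tf(is)B_1^*z_1=F_1+B_1C_2R(is,A_2)F_2 .
\end{equation}
Let $F=0$. If $s\ne0$, the real part of the inner product of \eqref{red} with $z_1$ gives $B_1^*z_1=0$. If $s=0$, we get the same conclusion by applying $B_1^*A_1^{-1}$. In both cases $z_2=0$ and $A_1z_1=isz_1$. Conversely, $A(z_1,0)=is(z_1,0)$ whenever $z_1\in\ker(is-A_1)\cap\ker B_1^*$. This proves (a).

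For $|s|\ge1$ the operators $R(is,A_2)$ and $\tf(is)$ are uniformly bounded and $\re\tf(is)$ is uniformly positive. The same inner product therefore gives
\begin{equation}\label{diss}
|B_1^*z_1|^2\lesssim\|F\|\|z_1\| .
\end{equation}
In case (b) we obtain $\|z_1\|\lesssim K(\|F\|+\|F\|^{1/2}\|z_1\|^{1/2})$, and so $\|z_1\|+\|z_2\|\lesssim K^2\|F\|$. In case (c) take $F=(e,0)$. The inner product of \eqref{red} with $e$ gives $1\lesssim|B_1^*z_1||B_1^*e|$, and then \eqref{diss} yields $\|z_1\|\gtrsim|B_1^*e|^{-2}$.
\end{proof}

We pass from resolvent bounds to decay rates by the following results of Borichev and Tomilov \cite[Thm.~2.4]{BT} and of Batty and Duyckaerts \cite{BD}.

\begin{theorem}\label{rates}
Let $A$ generate a bounded $C_0$-semigroup $\T$ on a Hilbert space, and let $\sigma(A)\cap i\R=\emptyset$. Then $\T(t)\to0$ strongly as $t\to\infty$, and the following hold for each $\gamma>0$.
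\begin{enumerate}
\item[(a)] The conditions $\|R(is,A)\|=O(|s|^\gamma)$, $\|\T(t)A^{-1}\|=O(t^{-1/\gamma})$, and $\|\T(t)z\|=o(t^{-1/\gamma})$ for all $z\in D(A)$, are equivalent.
\item[(b)] If $\|R(is,A)\|\le C\exp(C|s|^\gamma)$ on $\R$, then $\|\T(t)A^{-1}\|=O((\log t)^{-1/\gamma})$.
\end{enumerate}
\end{theorem}

If in addition $\T$ is contractive, there is the elementary lower bound
\begin{equation}\label{low}
\|\T(t)A^{-1}\|\ge\frac1{4s}\qquad\text{if } s,t\ge1\text{ and }\|R(is,A)\|>2t .
\end{equation}
Indeed, some unit vector $z\in D(A)$ satisfies $\|(is-A)z\|\le1/(2t)$. Then $\|\T(t)z-e^{ist}z\|\le\frac12$ and $\|Az\|\le2s$.

\section{Decay rates for the tower model in the fore-aft plane}\label{S3}

Let $H=L^2(0,1)\times\C^2$ with $\|(g,\eta_1,\eta_2)\|_H^2=\int_0^1\rho|g|^2dx+m|\eta_1|^2+J|\eta_2|^2$. Let $H_l^2=\{f\in H^2(0,1):f(0)=f'(0)=0\}$ with $\|f\|^2=\int_0^1EI|f''|^2dx$. We identify $f\in H^2_l$ with $(f,f(1),f'(1))\in H$. This embedding is dense and compact, so the inner product of $H_l^2$ defines a positive self-adjoint operator $A_0$ on $H$ with compact inverse. Integration by parts shows that $D(A_0)=\{f\in H_l^2:EIf''\in H^2(0,1)\}$ and
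\[
A_0f=\bigl(\rho^{-1}(EIf'')'',\,-m^{-1}(EIf'')'(1),\,J^{-1}(EIf'')(1)\bigr).
\]
The state $(w,w_t,w_t(1),w_{xt}(1))$ of \eqref{scole} lies in $\Xsc=H_l^2\times H$. The uncontrolled dynamics are generated by
\[
\Asc(f,g)=(g,-A_0f),\qquad D(\Asc)=D(A_0)\times H_l^2 ,
\]
which is skew-adjoint and has a compact inverse.

\subsection{Force control, torque control and the TMD}
We take $A_1=\Asc$ in \eqref{A} and distinguish three \emph{ports}. For $z=(f,g,\eta_1,\eta_2)\in\Xsc$ they are given, together with an exponent $\gamma$, by
\[
\begin{array}{llll}
\text{combined port:}&u=(u_1,u_2),&B_1^*z=(\eta_1,\eta_2),&\gamma=1,\\
\text{force port:}&u=u_1,\ u_2=0,&B_1^*z=\eta_1,&\gamma=1,\\
\text{torque port:}&u=u_2,\ u_1=0,&B_1^*z=\eta_2,&\gamma=2.
\end{array}
\]
In each case $B_1^*\Asc^{-1}B_1=0$, because $\Asc^{-1}$ maps $\{0\}\times H$ into $H_l^2\times\{0\}$.

The feedback \eqref{fb} is the damper with $X_2=\{0\}$ and $D_2=\diag(a,b)$, $a$ or $b$, according to which gains are positive. A TMD with position $w_d$, mass $m_d>0$, stiffness $k_d>0$ and damping coefficient $c_d>0$ acts through the force port. With $v=-w_t(1)$ and $\zeta=(w_d-w(1),\dot w_d)$ its equations are
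\[
\dot\zeta_1=\zeta_2+v,\qquad m_d\dot\zeta_2=-u_1,\qquad u_1=k_d\zeta_1+c_d(\zeta_2+v).
\]
It is a damper for the norm $\|\zeta\|^2=k_d|\zeta_1|^2+m_d|\zeta_2|^2$. Indeed, the right-hand side of (i) exceeds the left-hand side by $c_d|\zeta_2+v|^2$, the eigenvalues of $A_2$ solve $m_d\lambda^2+c_d\lambda+k_d=0$, and
\[
D_2=c_d,\qquad \re\tf(is)=\frac{c_dm_d^2s^4}{(k_d-m_ds^2)^2+c_d^2s^2}.
\]

Let $\mathcal J$ be the set of $J>0$ for which $A_0$ has an eigenfunction $\phi$ with $\phi(1)=0$. We call the system \emph{resonant} if the force port is used and $J\in\mathcal J$. With $\alpha$ and $\beta$ as in \eqref{ab}, we measure the roughness of the tower at wavelength $1/k$ by
\[
\Theta(k)=k\sup_{0<h\le1/k}\Bigl(\|\Delta_h^2\alpha\|_{L^1}+\|\Delta_h\alpha\|_{L^2}^2+\|\Delta_h\beta\|_{L^2}^2\Bigr),\qquad k\ge4 .
\]
We always have $\Theta(k)\lesssim k$, and \eqref{reg} says that $\Theta$ is bounded.

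\begin{theorem}\label{main}
Assume \eqref{ell}, and let a damper be attached to \eqref{scole} through one of the three ports. The set $\mathcal J$ depends only on $\rho$ and $EI$, and $\mathcal J\cap[\delta,\infty)$ is finite for every $\delta>0$. A resonant system has a non-zero solution of constant energy. If the system is not resonant, then $\sigma(A)\cap i\R=\emptyset$, the energy of every solution tends to zero, and the following hold.
\begin{enumerate}
\item[(a)] There is $C>0$ such that
\[
\|R(is,A)\|\le C|s|^\gamma\exp\bigl(C\Theta(|s|^{1/2})\bigr),\qquad|s|\ge16 .
\]
In particular, $E(t)=O((\log t)^{-4})$ for every classical solution.
\item[(b)] $\|\T(t)A^{-1}\|\gtrsim t^{-1/\gamma}$ for $t\ge1$.
\item[(c)] If \eqref{reg} holds, then $\|\T(t)A^{-1}\|\asymp t^{-1/\gamma}$ for $t\ge1$, and $E(t)=o(t^{-2/\gamma})$ for every classical solution.
\end{enumerate}
\end{theorem}

By (b) and the uniform boundedness principle, there is no positive function $r(t)=o(t^{-2/\gamma})$ such that $E(t)=O(r(t))$ for all classical solutions.

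\begin{rmk}
A function of bounded variation satisfies $\|\Delta_hf\|_{L^1}=O(h)$, and a function in $BV$, $C^{1/2}$ or $H^{1/2}$ satisfies $\|\Delta_hf\|_{L^2}^2=O(h)$. Thus \eqref{reg} holds if $\rho/EI\in BV$ and $\rho EI\in BV+C^{1/2}+H^{1/2}$. In the thin-wall approximation a tube of radius $r$ and wall thickness $d$ has $\rho\propto rd$ and $EI\propto r^3d$. It then suffices that the radius has bounded variation and that the thickness has half a derivative.

For constant coefficients $\mathcal J$ consists of the numbers
\[
\frac{\rho\sinh(j\pi)}{(j\pi)^3(\cosh(j\pi)-(-1)^j)},\qquad j\ge1,
\]
see \cite[Prop.~4.1]{Zhou}. So $J\notin\mathcal J$ is the corrected form of the condition in \cite[Thms.~3.4, 3.5]{FP}.
\end{rmk}

\subsection{The stationary beam equation}
Fix $k>0$. In this subsection we regard the coefficients as functions of $\xi=kx\in[0,k]$, primes denote $d/d\xi$, and all constants depend only on $\Lambda$. The equation $(EIy_{xx})_{xx}=k^4\rho y$ is equivalent to
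\begin{equation}\label{ode}
Y'=MY,\qquad M=\begin{pmatrix}0&1&0&0\\0&0&1/EI&0\\0&0&0&1\\\rho&0&0&0\end{pmatrix}.
\end{equation}
Differentiation shows that the skew-symmetric bilinear form
\[
[Y,Z]=Y_4Z_1-Y_3Z_2+Y_2Z_3-Y_1Z_4
\]
is constant on pairs of solutions. Let $S$ be the cyclic permutation matrix obtained from $M$ by setting $\rho=EI=1$. Put $\one=(1,1,1,1)^T$ and $\Xi=\diag(1,-1,1,-1)$. Let $Y^\pm$ be the solutions of \eqref{ode} with
\[
Y^+(0)=(0,0,1,1)^T,\qquad Y^-(k)=\Xi\one .
\]

\begin{lemma}\label{pos}
The components of $Y^+$ are non-decreasing, positive for $\xi>0$, and comparable to $|Y^+(\xi)|$ for $\xi\ge1$. The components of $\Xi Y^-$ are non-increasing, positive, and comparable to $|Y^-(\xi)|$ on $[0,k]$. Moreover, $[Y^+,Y^-]\asymp|Y^+(\xi)||Y^-(\xi)|$ on $[0,k]$.
\end{lemma}

\begin{proof}
We have $\|M\|\le\Lambda$, and $M\ge\Lambda^{-1}S$ entrywise. By Picard iteration, the transition matrix from $\eta$ to $\xi>\eta$ is entrywise at least $\exp((\xi-\eta)S/\Lambda)$. The latter matrix dominates $I$ and has positive entries. This gives monotonicity and positivity, and also $Y_j^+(\xi)\gtrsim|Y^+(\xi-1)|\gtrsim|Y^+(\xi)|$ for $\xi\ge1$.

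Since $\Xi M\Xi=-M$, the same argument applies to $\Xi Y^-(k-\xi)$. Within distance $1$ of $k$ the components of $\Xi Y^-$ lie between $1$ and $2e^\Lambda$, so they are comparable there too. Finally, $[Y^+,Y^-]=\sum_jY_j^+|Y^-_{5-j}|$.
\end{proof}

We call a solution $Z$ of \eqref{ode} \emph{oscillatory} if $[Z,Y^+]=[Z,Y^-]=0$. The following estimate is the core of the paper.

\begin{lemma}\label{key}
If $k\ge4$ and $Z$ is oscillatory, then $|Z(\xi)|\le Ce^{C\Theta(k)}|Z(\eta)|$ for all $\xi,\eta\in[0,k]$.
\end{lemma}

\begin{proof}
We may assume that $Z$ is real. Since $\|M\|\le\Lambda$, it is enough to consider $\xi,\eta\in I_k=[1,k-1]$.

\emph{Step 1: change of variables.} Fix an even, non-negative $\varphi\in C_c^\infty(-1,1)$ with integral $1$. On $I_k$ put
\[
\alpha_0=\varphi*\alpha,\quad\beta_0=\varphi*\beta,\quad\alpha_1=\alpha-\alpha_0,\quad\beta_1=\beta-\beta_0,
\]
and $r=|\alpha_0'|+|\beta_0'|+|\alpha_1|+|\beta_1|$. Then $r\lesssim1$. Each of $\alpha_0',\beta_0',\alpha_1,\beta_1$ is an integral of first differences with step at most $1$ against a bounded weight. Since $\varphi$ is even, we also have
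\[
\alpha_1=-\int_0^1\varphi(h)\Delta_h^2\alpha\,dh,\qquad\alpha_0''=\int_0^1\varphi''(h)\Delta_h^2\alpha\,dh .
\]
Minkowski's inequality and the substitution $\xi=kx$ give
\begin{equation}\label{int}
\int_{I_k}\bigl(r^2+|\alpha_1|+|\alpha_0''|\bigr)\,d\xi\lesssim\Theta(k).
\end{equation}
Let $\kappa=e^{\alpha_0}$, so that $c\le\kappa\le c^{-1}$ with $c=\Lambda^{-1/2}$, and let
\[
\cD=\diag\bigl(e^{\beta_0+\alpha_0/2},e^{\beta_0-\alpha_0/2},e^{-\beta_0+\alpha_0/2},e^{-\beta_0-\alpha_0/2}\bigr).
\]
The matrices $\cD^{\pm1}$ are uniformly bounded and preserve $[\cdot,\cdot]$. Recall that $\rho=e^{2\alpha+2\beta}$ and $1/EI=e^{2\alpha-2\beta}$. If $Y$ solves \eqref{ode}, then $W=\cD Y$ solves
\begin{equation}\label{W}
\begin{aligned}
W_1'&=(\beta_0'+\tfrac12\alpha_0')W_1+\kappa W_2,\\
W_2'&=(\beta_0'-\tfrac12\alpha_0')W_2+\kappa e^{2\alpha_1-2\beta_1}W_3,\\
W_3'&=(-\beta_0'+\tfrac12\alpha_0')W_3+\kappa W_4,\\
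W_4'&=(-\beta_0'-\tfrac12\alpha_0')W_4+\kappa e^{2\alpha_1+2\beta_1}W_1 .
\end{aligned}
\end{equation}
In particular, $W'=\kappa SW+O(r|W|)$.

\emph{Step 2: the evanescent part is small.} Define
\[
\varepsilon(\xi)=e^{-c\xi}+e^{-c(k-\xi)}+\int_{I_k}e^{-c|\xi-\eta|}r(\eta)\,d\eta .
\]
Then $\varepsilon\lesssim1$ and $|\varepsilon'|\le c\varepsilon$. By Young's inequality and \eqref{int}, $\int_{I_k}\varepsilon^2d\xi\lesssim1+\Theta(k)$.

Write $\cD Y^+=\lambda(\one+v)$, where $\lambda>0$ is the mean of the four components. Then $v\perp\one$, and $|v|\le4$ because the components are positive. From \eqref{W} we get $\lambda'/\lambda=\kappa+O(r)$, and hence
\[
v'=\kappa(S-I)v+O(r).
\]
Now $\langle Sv,v\rangle=(v_1+v_3)(v_2+v_4)=-(v_1+v_3)^2\le0$. Therefore $|v|'\le-c|v|+Cr$ almost everywhere, and integration from $1$ gives $|v|\lesssim\varepsilon$. Since $\Xi S\Xi=-S$, the same argument run backwards from $k-1$ shows that $\Xi\cD Y^-$ is a positive multiple of $\one+O(\varepsilon)$.

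From now on let $W=\cD Z$, and put
\[
p=(W_1-W_3,\,W_2-W_4),\qquad q=(W_1+W_3,\,W_2+W_4).
\]
We have $[W,\one]=q_2-q_1$ and $[W,\Xi\one]=q_1+q_2$, while $[W,\cD Y^\pm]=0$. Consequently
\begin{equation}\label{q}
|q|\lesssim\varepsilon|W| .
\end{equation}

\emph{Step 3: an almost conserved energy.} Subtracting equations in \eqref{W} gives
\begin{align*}
p_1'&=\tfrac12\alpha_0'p_1+\kappa p_2+\beta_0'q_1,\\
p_2'&=-\tfrac12\alpha_0'p_2-\kappa e^{2\alpha_1}\bigl(\cosh(2\beta_1)p_1+\sinh(2\beta_1)q_1\bigr)+\beta_0'q_2 .
\end{align*}
Every term of first order in $\beta_0'$ or $\beta_1$ contains a factor $q_j$. Put $G=|\alpha_1|+|\alpha_0''|+r^2+\varepsilon^2$, so that $\int_{I_k}G\,d\xi\lesssim1+\Theta(k)$. By \eqref{q},
\[
p_1'=\tfrac12\alpha_0'p_1+\kappa p_2+O(G|W|),\qquad p_2'=-\tfrac12\alpha_0'p_2-\kappa p_1+O(G|W|).
\]
It follows that
\begin{equation}\label{pp}
\begin{aligned}
(|p|^2)'&=\alpha_0'(p_1^2-p_2^2)+O(G|W|^2),\\
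(p_1p_2)'&=-\kappa(p_1^2-p_2^2)+O(G|W|^2).
\end{aligned}
\end{equation}
Consider
\[
\mathcal E=|p|^2+\kappa^{-1}\alpha_0'p_1p_2+K\bigl(\varepsilon^2+(\alpha_0')^2\bigr)|W|^2 .
\]
We have $|p|^2+|q|^2=2|W|^2$ and $|\kappa^{-1}\alpha_0'p_1p_2|\le\frac12|p|^2+C(\alpha_0')^2|W|^2$. Hence \eqref{q} gives $\mathcal E\asymp|W|^2$ once $K=K(\Lambda)$ is large enough.

When we differentiate $\mathcal E$, the two main terms in \eqref{pp} cancel. The derivatives of $\kappa^{-1}\alpha_0'$ and of $\varepsilon^2+(\alpha_0')^2$ are $O(G)$. Moreover, $\varepsilon^2+(\alpha_0')^2\le G$ and $|W'|\lesssim|W|$. Thus $|\mathcal E'|\lesssim G\mathcal E$, and Gronwall's lemma completes the proof.
\end{proof}

\subsection{Estimates at the nacelle}
Constants may now also depend on $m$ and $J$. Let $k>0$, $z=(f,g)\in D(\Asc)$ and $F=(F_1,\dots,F_4)=(ik^2-\Asc)z$. With $\cM=EIf_{xx}$ define
\begin{equation}\label{Y}
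Y(\xi)=\bigl(g,\;k^{-1}g_x,\;i\cM,\;ik^{-1}\cM_x\bigr)^T(\xi/k).
\end{equation}
Then $Y_1(0)=Y_2(0)=0$. The first two components of the equation for $z$ give $Y'=MY+\Phi$, where
\begin{equation}\label{Phi}
\Phi(\xi)=k^{-2}\bigl(0,-(F_1)_{xx},0,i\rho F_2\bigr)^T(\xi/k),\qquad\int_0^k|\Phi|\,d\xi\lesssim k^{-1}\|F\| .
\end{equation}
The last two components give
\begin{equation}\label{bc}
Y_4(k)=-mkY_1(k)-imk^{-1}F_3,\qquad Y_3(k)=Jk^3Y_2(k)+iJF_4 .
\end{equation}

\begin{lemma}\label{obs}
For all sufficiently large $k$ and all $z\in D(\Asc)$,
\[
\|z\|\lesssim e^{C\Theta(k)}\Bigl(\|F\|+\min\bigl\{k|g(1)|,\;k^2|g_x(1)|\bigr\}\Bigr).
\]
\end{lemma}

\begin{proof}
Define $\Pi(\xi)$ by
\[
y=\frac{[y,Y^-(\xi)]}{[Y^+,Y^-]}\,Y^+(\xi)-\frac{[y,Y^+(\xi)]}{[Y^+,Y^-]}\,Y^-(\xi)+\Pi(\xi)y,\qquad y\in\C^4 .
\]
This is a projection onto the values at $\xi$ of the oscillatory solutions. It is uniformly bounded by Lemma~\ref{pos}, and it maps solutions of \eqref{ode} to solutions. Hence $(\Pi Y)'=M\Pi Y+\Pi\Phi$. Duhamel's formula and Lemma~\ref{key} give $|\Pi Y|\lesssim e^{C\Theta(k)}(|Y(k)|+\|F\|)$ on $[0,k]$.

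Next, $[Y,Y^\pm]'=[\Phi,Y^\pm]$ and $[Y,Y^+](0)=0$. Since $|Y^+|$ is non-decreasing and $|Y^-|$ is non-increasing,
\begin{equation}\label{pm}
|[Y,Y^+]|\lesssim\|F\|\,|Y^+|,\qquad|[Y,Y^-]|\lesssim(|Y(k)|+\|F\|)\,|Y^-|
\end{equation}
on $[0,k]$. Also $|g_x(1)|=k|Y_2(k)|\lesssim|Y(k)|+\|F\|$ by \eqref{bc}. Using Lemma~\ref{pos} once more, we conclude that
\[
\|z\|\lesssim\sup_{[0,k]}|Y|+|g_x(1)|\lesssim e^{C\Theta(k)}\bigl(|Y(k)|+\|F\|\bigr).
\]

It remains to bound $Y(k)$. The components of $Y^+(k)$ are comparable to each other. So the first inequality in \eqref{pm} bounds any component of $Y(k)$ by a constant times the sum of $\|F\|$ and the moduli of the other three. We apply this once to $Y_3(k)$ and once to $Y_4(k)$. Together with \eqref{bc} it gives
\begin{align*}
|Y(k)|&\lesssim k|g(1)|+k^{-3}|Y(k)|+\|F\|,\\
|Y(k)|&\lesssim k^2|g_x(1)|+k^{-1}|Y(k)|+\|F\| .
\end{align*}
For large $k$ the middle terms can be absorbed.
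\end{proof}

Let $0<k_1^4\le k_2^4\le\cdots$ be the eigenvalues of $A_0$, where $k_n>0$, and let $\phi_n$ be corresponding $H$-orthonormal eigenfunctions. Then
\begin{equation}\label{tip}
(EI\phi_n'')(1)=Jk_n^4\phi_n'(1),\qquad(EI\phi_n'')'(1)=-mk_n^4\phi_n(1).
\end{equation}
We put $\tau_n=k_n^2|\phi_n(1)|^2+k_n^4|\phi_n'(1)|^2$. For smooth coefficients, results of the type (a) and (b) below appear in \cite{GI,ZW}.

\begin{lemma}\label{eig}
The following hold under \eqref{ell}.
\begin{enumerate}
\item[(a)] Every eigenfunction $\phi$ of $A_0$ satisfies $\phi'(1)\ne0$.
\item[(b)] The set $\mathcal J$ does not depend on $m$, and $\mathcal J\cap[\delta,\infty)$ is finite for each $\delta>0$.
\item[(c)] We have $k_n\asymp n$, and $\min_{N\le n\le2N}\tau_n\lesssim1$ uniformly in $N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_0\phi=k^4\phi$ with $\phi\ne0$, and take $z=((ik^2)^{-1}\phi,\phi)$ in \eqref{Y}. Then $F=0$, so $Y$ is a non-zero solution of \eqref{ode} with $[Y,Y^+]=0$. By \eqref{bc}, at $\xi=k$ this reads
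\begin{equation}\label{rel}
(mkY_1^++Y_4^+)\,Y_1=(Y_3^+-Jk^3Y_2^+)\,Y_2 .
\end{equation}
If $\phi'(1)=0$, then \eqref{rel} and \eqref{bc} give $Y(k)=0$, which is impossible. This proves (a).

If $\phi(1)=0$, then $m$ drops out of the eigenvalue problem. Moreover, (a) and \eqref{rel} give $J=Y_3^+(k)/(k^3Y_2^+(k))$. Thus $k$ determines $J$, and $J\le C(\Lambda)k^{-3}$ for $k\ge1$. So $J\ge\delta$ confines $k$ to a bounded interval. On the other hand, $\phi$ is a non-zero solution of
\[
(EI\phi'')''=\lambda\rho\phi,\qquad\phi(0)=\phi'(0)=\phi(1)=(EI\phi'')'(1)=0
\]
with $\lambda=k^4$. The characteristic determinant of this problem is an entire function of $\lambda$ that does not involve $J$. It is non-zero at $\lambda=0$: in that case $EI\phi''$ is a constant $c_0$, and $0=\phi(1)=c_0\int_0^1(1-x)EI(x)^{-1}dx$ forces $\phi=0$. Hence only finitely many $k$ in a bounded interval occur, which proves (b).

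The space $H_0^2(0,1)$ has codimension two in $H_l^2$. On it the Rayleigh quotient of $A_0$ is comparable to that of the uniform beam clamped at both ends, whose eigenvalues are of order $n^4$. The min-max principle gives $k_n\asymp n$.

Now let $f=\sum_{n=N}^{2N}c_n\phi_n$ with $\sum|c_n|^2=1$, and let $\cM=EIf''$. Then $\|\cM\|_{L^2}\lesssim N^2$ and $\|\cM''\|_{L^2}\lesssim N^4$. The Sobolev inequality, rescaled to $[1-1/N,1]$, yields
\[
|\cM(1)|^2+N^{-2}|\cM'(1)|^2\lesssim N\|\cM\|_{L^2}^2+N^{-3}\|\cM''\|_{L^2}^2\lesssim N^5 .
\]
We insert \eqref{tip} and maximise each term on the left over $(c_n)$. The result is $\sum_{n=N}^{2N}\tau_n\lesssim N$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The eigenvectors of $\Asc$ are the vectors $((\pm ik^2)^{-1}\phi,\phi)$ with $A_0\phi=k^4\phi$, $\phi\neq0$. The assertions preceding (a) therefore follow from Lemma~\ref{abs}(a), Lemma~\ref{eig}(a),(b) and Theorem~\ref{rates}. Assume from now on that the system is not resonant.

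By Lemma~\ref{obs}, the hypothesis of Lemma~\ref{abs}(b) holds for large $s=k^2$ with $K=Ck^\gamma e^{C\Theta(k)}$. By complex conjugation it also holds for $s=-k^2$. The resolvent is bounded on compact subsets of $i\R$, so the resolvent estimate in (a) follows. Since $\Theta(k)\lesssim k$, Theorem~\ref{rates}(b) gives $\|\T(t)A^{-1}\|=O((\log t)^{-2})$. This completes the proof of (a).

Applying Lemma~\ref{abs}(c) to $e=2^{-1/2}((ik_n^2)^{-1}\phi_n,\phi_n)$ gives
\begin{equation}\label{peak}
\|R(ik_n^2,A)\|\gtrsim k_n^{2\gamma}/\tau_n\qquad\text{if }k_n\ge1 .
\end{equation}
Given $t\ge1$, let $N=\lceil C_0t^{1/(2\gamma)}\rceil$. If the constant $C_0$ is large enough, then Lemma~\ref{eig}(c) and \eqref{peak} provide $n\in[N,2N]$ with $k_n\ge1$ and $\|R(ik_n^2,A)\|>2t$. Since $k_n^2\lesssim t^{1/\gamma}$, part (b) follows from \eqref{low}. Part (c) follows from (a), (b) and Theorem~\ref{rates}(a).
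\end{proof}

\section{Sharpness of the regularity assumptions}\label{S4}

Let $\omega_1,\omega_2:[0,1]\to[0,\infty)$ be continuous, concave and non-decreasing, with $\omega_j(0)=0$. Let $\mathcal C(\omega_1,\omega_2)$ be the class of pairs $(\rho,EI)$ of positive continuous functions on $[0,1]$ such that
\[
|\alpha(x)-\alpha(y)|\le C\omega_1(|x-y|),\qquad|\beta(x)-\beta(y)|\le C\omega_2(|x-y|)
\]
for some $C$. Every such pair satisfies $\Theta\lesssim\Theta_\omega$, where
\[
\Theta_\omega(k)=k\,\omega_1(1/k)+k\,\omega_2(1/k)^2 .
\]
Fix a port and a damper. We say that a property holds \emph{throughout the class} if it holds for all pairs in $\mathcal C(\omega_1,\omega_2)$ and all $m,J>0$ for which the system is not resonant. A system is \emph{polynomially stable} if, for some $\delta>0$, all its classical solutions satisfy $E(t)=O(t^{-\delta})$.

\begin{theorem}\label{sharp}
The following hold for the class $\mathcal C(\omega_1,\omega_2)$.
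\begin{enumerate}
\item[(a)] The estimate $E(t)=o(t^{-2/\gamma})$ for all classical solutions holds throughout the class if and only if $\Theta_\omega(k)=O(1)$ as $k\to\infty$.
\item[(b)] Polynomial stability holds throughout the class if and only if $\Theta_\omega(k)=O(\log k)$ as $k\to\infty$.
\item[(c)] Let $\omega_j(h)=h^{\theta_j}$ with $0<\theta_j\le1$, and suppose that $\vartheta=\max\{1-\theta_1,1-2\theta_2\}>0$. Then classical solutions satisfy $E(t)=O((\log t)^{-4/\vartheta})$ throughout the class. This is false for every exponent larger than $4/\vartheta$.
\end{enumerate}
\end{theorem}

In particular, for each $\theta<\frac12$ there is a tower with $C^\theta$ coefficients and constant $\rho/EI$ that is strongly but not polynomially stable. The same is true for each $\theta<1$ with constant $\rho EI$. Letting $\theta_j\to0$ in (c) shows that the exponent $4$ in Theorem~\ref{main}(a) cannot be increased.

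The counterexamples are built from cells, each of which reduces the amplitude of one particular wave.

\begin{lemma}\label{cell}
Let $q\in\{1,2\}$. There is $c>0$ such that for all small $\epsilon>0$ there exist $L\in[3,4]$, $\mu\in(0,e^{-c\epsilon^q}]$ and smooth functions $\rho>0$, $EI>0$ and $y$ on $[0,L]$ with the following properties.
\begin{enumerate}
\item[(i)] $\rho\,EI=1$ if $q=1$, and $\rho=EI$ if $q=2$.
\item[(ii)] $\rho=EI=1$ outside $[\frac12,1]$, and $\|\log\rho\|_{C^1}\lesssim\epsilon$.
\item[(iii)] $(EIy'')''=\rho y$, with $y(\xi)=\sin\xi$ on $[0,\frac12]$ and $y(\xi)=\mu\sin(L-\xi)$ on $[1,L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a non-zero, non-negative $\psi_0\in C_c^\infty(\frac12,1)$ and put $\psi=\epsilon\psi_0$. Let $u$ solve $u''+Qu=0$ with $u(0)=0$ and $u'(0)=1$, where
\[
Q=1+\psi\quad\text{if }q=1,\qquad Q=(\psi')^2+\sqrt{1+d^2}\quad\text{if }q=2 .
\]
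Here $d=\psi''+2\psi'u'/u$ on $[\frac12,1]$ and $d=0$ elsewhere. On $[\frac12,1]$ this equation depends smoothly on $(\xi,u,u',\epsilon)$ as long as $u>0$, and for $\epsilon=0$ its solution is $\sin\xi$. So for small $\epsilon$ the solution exists and equals $\sin\xi+O(\epsilon)$ in $C^2[\frac12,1]$. In particular $u$ and $u'$ are bounded below on $[\frac12,1]$ by a positive constant, and $\|d\|_{C^1}\lesssim\epsilon$.

For $\xi\ge1$ we have $u=\mu\sin(L-\xi)$ with $\mu=1+O(\epsilon)$ and $L=\pi+O(\epsilon)$. Moreover,
\[
\mu^2=1-2\int_{1/2}^1(Q-1)uu'\,d\xi\le1-2c\epsilon^q ,
\]
because $Q-1=\psi$ if $q=1$ and $Q-1\ge(\psi')^2$ if $q=2$.

If $q=1$, take $y=u$ and $\rho=1/EI=Q$. Then $EIy''=-y$, and so $(EIy'')''=\rho y$.

If $q=2$, put $V=\sqrt{1+d^2}+d$, so that $V^{-1}=\sqrt{1+d^2}-d$. Differentiating twice gives
\[
(e^{\mp\psi}u)''=\bigl(-Q+(\psi')^2\mp d\bigr)e^{\mp\psi}u=-V^{\pm1}e^{\mp\psi}u .
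\]
Take $y=e^{-\psi}u$ and $\rho=EI=e^{2\psi}/V$. Then $EIy''=-e^\psi u$, and so $(EIy'')''=V^{-1}e^\psi u=\rho y$.
\end{proof}

\begin{lemma}\label{quasi}
Let $\Psi:[4,\infty)\to[1,\infty)$ satisfy $\limsup_{k\to\infty}\Theta_\omega(k)/\Psi(k)=\infty$. Then there exist a pair in $\mathcal C(\omega_1,\omega_2)$ with $\rho=EI=1$ on $[\frac12,1]$, numbers $\nu_n\to\infty$, and $n$-dimensional spaces $V_n\subset C_c^\infty(0,\frac12)\cap D(A_0)$ such that, for all $m$ and $J$,
\begin{equation}\label{qm}
\|(A_0-\nu_n^4)f\|_H\le\nu_n^3e^{-n\Psi(\nu_n)}\|f\|_H,\qquad f\in V_n,\ n\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $q\in\{1,2\}$ such that $\omega=\omega_q$ satisfies $\limsup k\omega(1/k)^q/\Psi(k)=\infty$. Fix $n$, and divide $[2^{-n-1},2^{-n}]$ into $n$ intervals of equal length $4\ell$. For a large $k\ge4/\ell$, to be chosen below, take the cell of Lemma~\ref{cell} with $\epsilon=\omega(1/k)$. Put $N=\lfloor k\ell/4\rfloor\ge k\ell/8$.

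Let $x_0$ be the midpoint of one of these intervals and let $\xi=k(x-x_0)$. Place $N$ consecutive copies of the cell on $0\le\xi\le NL$, noting that $NL\le k\ell$. Set $\rho=EI=1$ for $NL\le\xi\le2k\ell$, and extend the coefficients evenly in $\xi$. On the $j$th cell, $0\le j<N$, let $y$ be $(-\mu)^j$ times the translated solution from Lemma~\ref{cell}. Let $y=(-\mu)^N\sin(\xi-NL)$ for $\xi\ge NL$, and extend $y$ oddly. These pieces fit together to a smooth solution of $(EIy_{xx})_{xx}=k^4\rho y$.

Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$, and put $f=\chi((x-x_0)/\ell)\,y$. Integrating over the initial part of each cell gives
\[
\|f\|_H^2\gtrsim k^{-1}\sum_{j<N}\mu^{2j}\gtrsim k^{-1}N\mu^N\gtrsim\ell\mu^N .
\]
The function $(A_0-k^4)f$ is supported in $\ell\le|x-x_0|\le2\ell$, where the coefficients equal $1$, and there it is $O(\mu^Nk^3/\ell)$. Hence
\[
\frac{\|(A_0-k^4)f\|_H}{\|f\|_H}\lesssim\frac{k^3}{\ell}\mu^{N/2}\le\frac{k^3}{\ell}\exp\Bigl(-\frac{c\ell}{16}\,k\,\omega(1/k)^q\Bigr).
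\]
Since $\ell$ depends only on $n$, we can choose $k=\nu_n\ge n$ so that $f$ satisfies \eqref{qm}. We repeat this on each of the $n$ intervals with the same $k$, and let $V_n$ be the span of the resulting functions. Their supports are disjoint, so \eqref{qm} holds on all of $V_n$.

Finally, set $\rho=EI=1$ at $0$ and on $[\frac12,1]$. Then $\log\rho=\sum_nb_n$, where the functions $b_n$ are smooth, have disjoint supports, and satisfy $|b_n|+\nu_n^{-1}|b_n'|\lesssim\omega(1/\nu_n)$ uniformly in $n$. By monotonicity and concavity of $\omega$,
\[
|b_n(x)-b_n(x')|\lesssim\omega(1/\nu_n)\min\{1,\nu_n|x-x'|\}\le\omega(|x-x'|).
\]
At most two indices $n$ contribute for given $x$ and $x'$, so $\log\rho$ has modulus of continuity $C\omega$. We have $(\alpha,\beta)=(\frac12\log\rho,0)$ if $q=1$ and $(\alpha,\beta)=(0,\frac12\log\rho)$ if $q=2$. Thus the pair lies in $\mathcal C(\omega_1,\omega_2)$.
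\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
All the decay estimates follow from $\Theta\lesssim\Theta_\omega$, Theorem~\ref{main}(a) and Theorem~\ref{rates}. For the negative statements we use the pair from Lemma~\ref{quasi}, with a suitable $\Psi$ and with any $m$ and $J$ for which the system is not resonant.

For $f\in V_n$ the vector $z_1=(f,i\nu_n^2f)$ satisfies $B_1^*z_1=0$ and $\|z_1\|\ge\nu_n^2\|f\|_H$. Applying $i\nu_n^2-A$ to $(z_1,0)$ and using \eqref{qm}, we get
\begin{equation}\label{big}
\|R(i\nu_n^2,A)\|\ge\nu_n^{-1}e^{n\Psi(\nu_n)} .
\end{equation}

If the condition in (b) fails, take $\Psi(k)=\log k$. By \eqref{big} the resolvent is not polynomially bounded. Theorem~\ref{rates}(a) and the uniform boundedness principle then rule out polynomial stability.

In (c) take $\Psi(k)=\log k+k^\vartheta/\log k$ and $t_n=e^{\Psi(\nu_n)}$. For $n\ge3$, \eqref{big} and \eqref{low} give $\|\T(t_n)A^{-1}\|\ge1/(4\nu_n^2)$. Since $\log t_n=\nu_n^{\vartheta+o(1)}$, we have $(\log t_n)^\delta\|\T(t_n)A^{-1}\|^2\to\infty$ for every $\delta>4/\vartheta$. The claim again follows by uniform boundedness.

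If the condition in (a) fails, take $\Psi=1$. Here \eqref{big} is too weak, and we count eigenvalues instead. Let $k=\nu_n$ with $n$ large, and let $\mathcal I=\{j:|k_j^4-k^4|\le k^3\}$. This set has at least $n$ elements. Otherwise some non-zero $f\in V_n$ would be orthogonal to all $\phi_j$ with $j\in\mathcal I$, contradicting \eqref{qm}. We claim that, uniformly in $n$,
\begin{equation}\label{sum}
\sum_{j\in\mathcal I}\tau_j\lesssim1 .
\end{equation}

Let $g=\sum_{j\in\mathcal I}c_j\phi_j$ with $\sum|c_j|^2=1$, and take $z=((ik^2)^{-1}g,g)$ in \eqref{Y}. Then $\|z\|\lesssim1$ and $\|F\|\le k$, so $\int_0^k|\Phi|\,d\xi\lesssim1$ by \eqref{Phi}. On $[k/2,k]$ we have $M=S$. There the functions $p_1=Y_1-Y_3$ and $p_2=Y_2-Y_4$ satisfy $p_1'=p_2$ and $p_2'=-p_1+\Phi_2-\Phi_4$, and therefore
\[
p_1(\xi)=p_1(k)\cos(\xi-k)+p_2(k)\sin(\xi-k)+O(1).
\]
Since $k^{-1}\int_{k/2}^k|p_1|^2d\xi\lesssim\|z\|^2\lesssim1$, it follows that $|p_1(k)|+|p_2(k)|\lesssim1$. By \eqref{bc} we also have $|Y_1(k)|+|Y_2(k)|\lesssim k^{-1}(|Y(k)|+1)$. Hence $|Y(k)|\lesssim1$ for large $n$. On the other hand, \eqref{tip} shows that
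\[
Y_3(k)=Jk^{-2}\sum_{j\in\mathcal I}c_jk_j^4\phi_j'(1),\qquad Y_4(k)=-mk^{-3}\sum_{j\in\mathcal I}c_jk_j^4\phi_j(1).
\]
Maximising each expression over $(c_j)$ and using $k_j\asymp k$ proves \eqref{sum}.

By \eqref{sum}, some $j\in\mathcal I$ has $\tau_j\lesssim1/n$, and \eqref{peak} gives $\|R(ik_j^2,A)\|\gtrsim nk_j^{2\gamma}$. Thus $\|R(is,A)\|$ is not $O(|s|^\gamma)$. By Theorem~\ref{rates}(a), some classical solution fails to satisfy $E(t)=o(t^{-2/\gamma})$.
\end{proof}

\section{Decay rates in the side-side plane: Hydrostatic transmission}\label{S5}

In the side-side model of \cite[Sec.~4]{FP} the nacelle carries a hydraulic pump and a hydraulic motor, with angular velocities $\Omega_p$ and $\Omega_m$ and pressure difference $P$. When the rotor and load torques vanish, the model consists of \eqref{scole} with $u_1=0$ and
\begin{equation}\label{hd}
\begin{aligned}
J_T\bigl(\dot\Omega_p+w_{xtt}(1,t)\bigr)&=-B_p\Omega_p-D_pP,\\
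J_G\bigl(\dot\Omega_m-w_{xtt}(1,t)\bigr)&=-B_m\Omega_m+D_mP,\\
c_h\dot P&=D_p\Omega_p-D_m\Omega_m-k_{\mathrm{leak}}P,\\
u_2&=(D_p+D_m)P+B_p\Omega_p-B_m\Omega_m .
\end{aligned}
\end{equation}
The inertias $J_T,J_G$, the displacements $D_p,D_m$ and the fluid capacitance $c_h$ are positive. The loss coefficients $B_p,B_m,k_{\mathrm{leak}}$ are non-negative. We use the input $v=-w_{xt}(1,t)$ and the state $\zeta=(\Omega_p-v,\Omega_m+v,P)$, with $\|\zeta\|^2=J_T|\zeta_1|^2+J_G|\zeta_2|^2+c_h|\zeta_3|^2$.

The case $J=J_T=J_G=1$ with $C^4$ coefficients and $B_p+B_m>0$ is considered in \cite[Thm.~4.1]{FP}. We allow arbitrary inertias and rough coefficients, but we assume more about the losses.

\begin{theorem}\label{hyd}
Assume \eqref{ell}, and suppose that at least two of $B_p$, $B_m$ and $k_{\mathrm{leak}}$ are positive. Then \eqref{hd} is a damper on the torque port, so Theorems~\ref{main} and~\ref{sharp} apply with $\gamma=2$. In particular, under \eqref{reg} every classical solution satisfies $E(t)=o(t^{-1})$, and this rate is optimal.
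\end{theorem}

\begin{proof}
The system has the form $\dot\zeta=A_2\zeta+B_2v$, $u_2=C_2\zeta+D_2v$ with $D_2=B_p+B_m>0$. Multiplying the first three equations by $\bar\zeta_1,\bar\zeta_2,\bar\zeta_3$ and adding gives
\[
\re\langle A_2\zeta+B_2v,\zeta\rangle=\re(u_2\bar v)-B_p|\Omega_p|^2-B_m|\Omega_m|^2-k_{\mathrm{leak}}|P|^2 .
\]
This proves property (i) of a damper.

Suppose that $is\zeta=A_2\zeta+B_2v$ with $s\in\R$ and that $\re(u_2\bar v)\le0$. Then at least two of $\Omega_p,\Omega_m,P$ vanish. If $P$ is one of them, the third equation of \eqref{hd} shows that all three vanish. If $\Omega_p=\Omega_m=0$, then $sP=0$ and $isJ_T\zeta_1=-D_pP$, so $P=0$ as well. Thus $\zeta=(-v,v,0)$, and the first equation gives $sv=0$. Taking $v=0$ shows that $A_2$ has no imaginary eigenvalues. Taking $s\ne0$ and $v=1$ shows that $\re\tf(is)>0$.
\end{proof}

\end{document}
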